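# CRITICAL SAMPLING EXPONENTS FOR THE LÉVY DENSITY OF A SCALAR JUMP-DIFFUSION WITH UNKNOWN LIPSCHITZ COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

A uniformly elliptic scalar diffusion with bounded, additive compound Poisson jumps is observed at step $h$ up to time $T\asymp h^{-\nu}$. Its drift and diffusion coefficient are unknown and only Lipschitz, its Lévy density has Hölder smoothness $r\ge2$, and its marginal laws are tight. We prove that the Lévy density can be estimated in $L^2$ at the continuous-observation rate if $\nu<r+1/2$, but not if $\nu>r+1/2$. If $\nu<r$, a randomization of the data reproduces, in total variation, the exact jump sizes of a continuous record of length $(1-\eta)T$. This holds for every $\eta>0$, on any interval where the density is bounded below. If $\nu\ge r$, no positive fraction of that record can be reproduced, even with known coefficients. Without tightness, the positive results hold with $T$ replaced by the time spent in a bounded interval.

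*Key words and phrases:* Discrete observations, jump-diffusion, Le Cam deficiency, Lévy density, optimal rate, scale function, speed measure.

## 1. Introduction

Let $X$ solve the scalar equation

$$
dX_t=a(X_t)\,dt+b(X_t)\,dW_t+dZ_t,\qquad X_0=x_0, \tag{1.1}
$$

where $W$ is a Brownian motion and $Z$ is an independent compound Poisson process with Lévy density $f$. The functions $a,b,f$ are unknown, and $X$ is observed at times $0,h,\dots,nh=T$.

A continuous record displays every jump, so that $a$ and $b$ play no role in estimating $f$. In a discrete record small jumps are missed, close jumps merge, and each jump is blurred by a diffusion whose law is unknown. How small must $h$ be for these effects to cost nothing?

Shimizu (2006) treated this question for unknown Lipschitz coefficients, without assuming ergodicity. He applied a kernel estimator to the increments that pass the filter of Shimizu and Yoshida (2006). It attains the continuous-observation rate if all moments of $X_t$ are bounded and, among other conditions,

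$$
Th^\nu=O(1) \tag{1.2}
$$

for a suitable $\nu<1/2$. Thus more than $T^3$ observations are required. Ueltzhöfer (2013) studied related kernel estimators for recurrent Markov processes.

More is known when the increments are independent; see Neumann and Reiß (2009), Comte and Genon-Catalot (2011), Coca (2018) and Duval and Mariucci (2021). For pure jump Lévy processes, Mariucci (2016) proved that discrete and continuous records are asymptotically equivalent in the sense of Le Cam, under conditions that include $Th\to0$. For state-dependent coefficients, the usual way to reach large $\nu$ is an Itô–Taylor expansion, as in Kessler (1997). Each further order needs further derivatives of $a$ and $b$. One might therefore expect Lipschitz coefficients to put a ceiling on $\nu$, however smooth $f$ is.

We show that there is no such ceiling for the model (1.1) with bounded jumps, $b$ bounded away from zero, and $f$ of smoothness $r\ge2$. Under tightness of the marginal laws, the critical value of $\nu$ is

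- $r+1/2$ for attaining the continuous-observation rate in $L^2$;
- $r$ for reproducing in law all but an arbitrarily small fraction of the exact jumps, on an interval where $f$ is bounded below.

Neither value improves when $a$ and $b$ are known. The second statement concerns all decision problems with bounded loss at once. To our knowledge, no earlier result gives it in the presence of an unknown nonparametric continuous part.

The difficulty is that jumps occur between observation times. Their blur depends on the diffusion semigroup $Q_t$ at times $t<h$, while the data show only time $h$. Our main tool, Lemma A.1, says that in a suitable local weak norm $Q_h$ determines every $Q_t$, $t\le h$, with only a logarithmic loss. Hansen, Scheinkman and Touzi (1998) and Gobet, Hoffmann and Reiß (2004) recover a scalar diffusion from its invariant density and an eigenfunction. We use the speed measure and the scale function in a similar role. This makes the argument local, and it never requires $a$ or $b$ to be estimated accurately at a point.

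Section 2 gives the assumptions and Section 3 the results. Section 4 constructs the procedures, and Section 5 concludes. The theorems are proved in Section 6, using analytic lemmas proved in the Appendix.

## 2. Notations and assumptions

Write $x_i=X_{ih}$ and $\Delta_i=x_{i+1}-x_i$, and let $\mathcal F_i$ be the past at time $ih$. The norm of the Sobolev space $H^j(\mathbb R)$ is $\|\cdot\|_j$. In particular $\|\cdot\|_0$ is the $L^2$ norm, with inner product $\langle\cdot,\cdot\rangle$. The space $C^r$ consists of the functions with bounded derivatives up to order $\lceil r\rceil-1$, the last being Hölder of order $r-\lceil r\rceil+1$.

Fix $r\ge2$ and $\ell\ge1$. Let $\Theta$ be the set of $\vartheta=(a,b,f)$ satisfying the next two assumptions.

**A 1.** *The function $f$ is nonnegative, vanishes outside $[-1,1]$, and satisfies $\|f\|_{C^r}\le\ell$.*

**A 2.** *The functions $a,b$ are $\ell$-Lipschitz, $|a(0)|\vee b(0)\le\ell$, and $b\ge1/\ell$.*

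The law of $(x_0,\dots,x_n)$ is $\mathbb P^n_\vartheta$. Since $X$ may be transient or null recurrent, we measure the useful length of the record by

$$
\mathcal O_R=h\,\#\{0\le i\le n:\ |x_i|\le R\}.
$$

The next condition, on a subset $\Theta_0\subset\Theta$, is used only in Corollary 3.1. Any uniform moment bound implies it.

**A 3.** $\lim_{R\to\infty}\sup_{\vartheta\in\Theta_0}\sup_{t\ge0}P_\vartheta(|X_t|>R)=0$.

Finally, fix $\kappa>0$ and a compact interval $D\subset(-1,1)$ of positive length, which may contain the origin. Put $\Theta_D=\{\vartheta\in\Theta: f\ge\kappa\text{ on }D\}$. We suppose that some $f_0$ satisfies A 1 with $\|f_0\|_{C^r}<\ell$ and $\min_Df_0>\kappa$.

*Remark 2.1.* Shimizu (2006) allows several dimensions, degenerate $b$, unbounded jumps, a known nonlinear jump coefficient and any $r>0$, and he bounds the pointwise risk. Our setting is narrower in these respects. Compensating the jumps, as he does, only changes the unknown drift.

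## 3. Optimal rate and reproduction of the jumps

### 3.1. Continuously observed case

The jump sizes in a continuous record of length $S$ form a Poisson process with intensity $Sf$. The classical minimax rate for $\|\hat f-f\|_0$ is then $S^{-r/(2r+1)}$. Let $\mathcal P_S(f)$ be the law of this process restricted to $D$. Let $\mathcal W_S(f)$ be the law of the white noise observation

$$
2\sqrt{f(z)}\,dz+S^{-1/2}dB_z,\qquad z\in D .
$$

Grama and Nussbaum (1998) proved that independent Poisson variables with means $g(i/N)$, $i\le N$, are asymptotically equivalent to $2\sqrt g\,dt+N^{-1/2}dB_t$ on $[0,1]$. Here $g$ ranges over a Hölder ball of order greater than $1/2$ and takes values in a fixed compact subset of $(0,\infty)$. For Lipschitz $g$, scattering each count uniformly over its cell gives the Poisson process with intensity $Ng$, up to squared Hellinger distance $O(1/N)$. Rescaling gives the following form.

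**LEMMA 3.1.** *There are Markov kernels that map $\mathcal W_S(f)$ to within $o(1)$ of $\mathcal P_S(f)$ in total variation as $S\to\infty$, uniformly over $\Theta_D$.*

### 3.2. Discretely observed case

In the next two theorems $R\ge1$ and $\nu$ are fixed, $n$ is arbitrary, and $S$ is any number with

$$
h^{-3/2}\le S\le h^{-\nu}. \tag{3.1}
$$

The first inequality only excludes very dense records, which can be subsampled.

**THEOREM 3.1.** (Optimal rate) *Let $\nu<r+1/2$. There are an estimator $\hat f$ and a constant $C$ such that, for small $h$ and under (3.1),*

$$
\sup_{\vartheta\in\Theta}E_\vartheta\big[\|\hat f-f\|_0^2\,\mathbf 1_{\{\mathcal O_R\ge S\}}\big]\le CS^{-2r/(2r+1)}.
$$

**THEOREM 3.2.** (Reproduction of the jumps) *Let $\nu<r$ and $0<\eta<1$. Under (3.1) there is a Markov kernel $\mathcal K$, not depending on $a$, $b$ or $f$, such that*

$$
\big\|\mathcal K\mathbb P^n_\vartheta-\mathcal P_{(1-\eta)S}(f)\big\|_{TV}\le P_\vartheta(\mathcal O_R<S)+o(1)
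$$

*as $h\to0$, uniformly in $n$, $S$ and $\vartheta\in\Theta_D$.*

In the rest of this section $h=h_n\to0$ and $T=nh\to\infty$.

**COROLLARY 3.1.** *Assume (1.2), and let $\Theta_0$ satisfy A 3.*

*(i) If $\nu<r+1/2$, some estimator satisfies $\|\hat f-f\|_0=O_P(T^{-r/(2r+1)})$ uniformly over $\Theta_0$.*

*(ii) If $\nu<r$, then for every $0<\eta<1$ there are Markov kernels $\mathcal K_n$ with*

$$
\sup_{\vartheta\in\Theta_0\cap\Theta_D}\big\|\mathcal K_n\mathbb P^n_\vartheta-\mathcal P_{(1-\eta)T}(f)\big\|_{TV}\to0 .
$$

*Remark 3.1.* Statement (ii) is about laws; the individual jumps are not recovered. Any estimator, test or confidence band designed for the exact jumps in $D$ can be applied to the output of $\mathcal K_n$. For a bounded loss, its risk is then that of a continuous record of length $(1-\eta)T$, up to a uniform $o(1)$.

Both exponents are sharp, whatever the coefficients.

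**THEOREM 3.3.** (Necessity) *Let $(a,b)$ be any known pair satisfying A 2, and let $f$ range over the densities with $(a,b,f)\in\Theta_D$.*

*(i) If $Th^{r+1/2}\to\infty$, then for every $A>0$,*

$$
\liminf_n\ \inf_{\hat f}\ \sup_f\ P\big(\|\hat f-f\|_0>AT^{-r/(2r+1)}\big)\ge1/3 .
$$

*(ii) If $\liminf_nTh^r>0$, then for every $c>0$,*

$$
\liminf_n\ \inf_{\mathcal K}\ \sup_f\ \big\|\mathcal K\mathbb P^n_\vartheta-\mathcal P_{cT}(f)\big\|_{TV}>0 .
$$

## 4. Construction of the procedures

Constants $C,c$ may depend on the fixed quantities, but not on $h,n,S,\vartheta$. Fix $0<\eta\le1/8$ and put $N=S/h$.

### 4.1. Filter and localization

Let $M$ be a power of two, with

$$
M\asymp S^{1/(2r+1)}\ \text{ for Theorem 3.1},\qquad M\asymp S^{1/(2r)}\log S\ \text{ for Theorem 3.2}.
$$

In either case the condition on $\nu$ gives a $\rho\in(0,1/2)$ such that the threshold $\epsilon=h^\rho$ satisfies $\epsilon M\to0$. Put $k=\lceil h^{-1/2-\rho}\rceil$ and $\tau=kh\asymp h^{1/2-\rho}$.

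We use fixed radii $R<R_0<R_1<R_2$. A term is called *negligible* if it is $O(h^p)$, where $p$ can be made as large as desired by taking the gaps between these radii large. The diffusion moves by more than $\epsilon$ within time $h$ with negligible probability. Hence an increment started in a bounded set exceeds $\epsilon$ with probability $O(h)$. Since the jumps are bounded, $X$ crosses one of the gaps within time $2\tau$ with negligible probability.

Outside $[-R_2,R_2]$, freeze $b$ at its boundary values and cut $a$ off to have compact support. For $\vartheta\in\Theta$, let $P^\vartheta_t$ be the transition semigroup with these truncated coefficients. From starting points in $[-R_1,R_1]$ and up to time $2\tau$, truncation changes the law negligibly in total variation. We use this without further mention.

Let $\Pi$ be the orthogonal projection onto the space $V\subset L^2(\mathbb R)$ generated by $\varphi(M\cdot-j)$, $j\in\mathbb Z$. Here $\varphi$ is a compactly supported orthonormal scaling function with $\lceil r\rceil+1$ continuous derivatives. We use the following standard facts.

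- The kernel $\Pi(z,z')$ is $O(M)$ and vanishes for $|z-z'|>C/M$.
- On $V$, each of the first two derivatives costs a factor $CM$, and $\|\phi\|_\infty\le C\sqrt M\|\phi\|_0$.
- $\Pi$ is bounded on $H^1$, and $\|\phi-\Pi\phi\|_0\le C\|\phi\|_1/M$.
- Under A 1, $f-\Pi f$ is $O(M^{-r})$ in $L^2$ and in $L^\infty$.

Define

$$
\|u\|_*=\|u\|_{-1}+M^{-1/2}\|u\|_0 .
$$

Then $\|\Pi(z,\cdot)\|_*\le C$ and, by duality, $\|f-\Pi f\|_*\le CM^{-r-1/2}$.

The filter is $\varpi(z)=\varpi_0(z/\epsilon)$, where $\varpi_0$ is smooth with values in $[0,1]$, vanishes on $[-1,1]$, and equals one outside $[-2,2]$. Define the $V$-valued functions

$$
Y(z)=h^{-1}\varpi(z)\Pi(z,\cdot),\qquad \Gamma_\vartheta(x)=\int P^\vartheta_h(x,dy)\,Y(y-x).
$$

The average of the $Y(\Delta_i)$ is a version of Shimizu's estimator. We shall correct its bias by fitting the whole model.

### 4.2. The estimator of Theorem 3.1

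For an operator or bilinear form $B$, put

$$
\|B\|_{(R')}=\sup\big\{|\langle w,B\psi\rangle|:\ \operatorname{supp}w\subset[-R',R'],\ \|w\|_1\le1,\ \|\psi\|_2\le1\big\}.
$$

Let $\sigma_1<\sigma_2<\cdots$ be the indices with $|x_i|\le R$, and let $N_0=\lceil\eta N\rceil$. Divide $[-R_1,R_1]$ into $\lceil\sqrt N\rceil$ cells of equal length $\beta$. Put $q=\lceil c_*\sqrt N\rceil$ for a small constant $c_*$. Let $\mathcal I$ consist of the first $q$ indices $i<\sigma_{2N_0}$ at which each cell is visited. Let $\Omega_0$ be the event that $\sigma_{2N_0}<\infty$ and every cell has received its $q$ visits.

Fix a smooth probability density $\chi_1$ supported in $[-1,1]$, and set

$$
\langle w,\mathbb B\psi\rangle=\frac\beta q\sum_{i\in\mathcal I}w(x_i)\{\psi(x_{i+1})-\psi(x_i)\},\qquad
\mathbb Y=\frac\beta q\sum_{i\in\mathcal I}\chi_1(x_i)Y(\Delta_i).
$$

On $\Omega_0$, choose $\hat\vartheta=(\hat a,\hat b,\hat f)\in\Theta$ measurably so as to minimize, within $S^{-1/2}$,

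$$
\mathcal D(\vartheta')=h^{-1}\big\|\mathbb B-(P_h^{\vartheta'}-1)\big\|_{(R_1)}+\Big\|\mathbb Y-\int\chi_1(x)\Gamma_{\vartheta'}(x)\,dx\Big\|_* .
$$

Off $\Omega_0$, take a fixed element of $\Theta$.

### 4.3. The kernel of Theorem 3.2

For $e\in L^2$, put

$$
J_eu(y)=\int u(y+z)e(z)\,dz,\qquad \mathcal J_e=J_e-\int_{-1}^1e .
$$

Let $\vartheta',\vartheta''\in\Theta$ have the same drift and diffusion coefficient. Define $A_x^{\vartheta',\vartheta''}:L^2\to V$ by

$$
\langle A_x^{\vartheta',\vartheta''}e,\phi\rangle=\frac1h\int_0^h\big(P_u^{\vartheta'}\mathcal J_eP^{\vartheta''}_{h-u}\Psi_x\big)(x)\,du,\qquad \Psi_x=(\varpi\Pi\phi)(\cdot-x). \tag{4.1}
$$

Duhamel's formula gives

$$
\Gamma_{\vartheta'}(x)-\Gamma_{\vartheta''}(x)=A_x^{\vartheta',\vartheta''}(f'-f''). \tag{4.2}
$$

By Lemma A.3, the restriction of $A_x^{\hat\vartheta,\hat\vartheta}$ to $V$ has an inverse $B_x$ for small $h$.

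We now make a one-step correction, using the delayed indices $i_j=\sigma_j+k$ for $2N_0<j\le(1-\eta)N$. Let $N'$ be their number and $S'=hN'$, so that $S'/S\to1-3\eta$. Put

$$
f^*=\Pi\hat f+\frac1{N'}\sum_jB_{x_{i_j}}\{Y(\Delta_{i_j})-\Gamma_{\hat\vartheta}(x_{i_j})\},\qquad
U_j=\frac{\sqrt{S'}}{N'}B_{x_{i_j}}Y(\Delta_{i_j})\Big|_D .
$$

Terms with $\sigma_j=\infty$ or $|x_{i_j}|>R_0$ are set to zero. On $L^2(D)$ define

$$
\hat\Sigma=\sum_j\hat U_j\otimes\hat U_j,\qquad \hat U_j=U_j\big/\sqrt{\hat f\vee\kappa}.
$$

If $\hat\Sigma\le(1+\eta)I$, generate

$$
2\sqrt{S'f^*_+}\,\Big|_D+\mathcal N\big(0,(1+2\eta)I-\hat\Sigma\big). \tag{4.3}
$$

The Gaussian term is understood through its coordinates in an orthonormal basis. Otherwise generate anything. Finally, divide by $\sqrt{S'}$ and apply Lemma 3.1.

On $\{\mathcal O_R\ge S\}$ all these quantities depend only on $x_0,\dots,x_n$. Off this event the actual procedures are defined arbitrarily. In the proofs, the quantities above are defined on the infinite path.

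## 5. Conclusion

In the scalar elliptic model with bounded additive jumps, unknown Lipschitz coefficients change neither critical exponent, for any $r\ge2$. For $T\asymp h^{-\nu}$ and tight marginal laws there are three ranges.

- For $\nu<r$, almost the whole jump record on $D$ can be reproduced.
- For $r\le\nu<r+1/2$, no positive fraction can be reproduced, yet the optimal $L^2$ rate is attained.
- For $\nu>r+1/2$, the rate is lost as well.

The rate at $\nu=r+1/2$ is not settled here. Our estimator requires a minimization over an infinite-dimensional set, and we make no claim about its computation. Lemma A.1 depends on the scale function, so higher dimensions would need a different argument.

## 6. Proofs

Write $\tilde\vartheta=(\hat a,\hat b,f)$ and $e=f-\hat f$. Let $\mathfrak n=\mathfrak n(R_0+2)$ be the distance between $\vartheta$ and $\tilde\vartheta$ defined in (A.6). Take $R_1\ge R_0+2+K$, with $K$ from Lemma A.2.

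### 6.1. The proof of Theorem 3.1

*Step 1: the cells are filled.* Put $k_0=\lceil1/h\rceil$. From any $|x|\le R$, the process is in a given cell at time $k_0h$ with probability at least $c\beta$. Indeed, no jump occurs with probability at least $c$, and the diffusion killed outside $[-R_2,R_2]$ has a transition density bounded below on $[-R_1,R_1]^2$ at times in $[1,2]$; see Aronson (1968).

Split the indices $j\le N_0$ into residue classes modulo $k_0$. Since $\sigma_{j+k_0}\ge\sigma_j+k_0$, the events "$x_{\sigma_j+k_0}$ lies in the cell" within one class are successive trials with conditional success probability at least $c\beta$. There are of order $S$ trials, and $S\beta\asymp\sqrt{Sh}\ge h^{-1/4}$. Apply Chernoff's inequality and a union bound over cells and classes. For small $c_*$, the event $\{\mathcal O_R\ge S\}\setminus\Omega_0$ has negligible probability.

*Step 2: the contrast at the true parameter.* We show that

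$$
E[\mathcal D(\vartheta)^2\mathbf 1_{\Omega_0}]\le C/S. \tag{6.1}
$$

The event $\{i\in\mathcal I\}$ belongs to $\mathcal F_i$. Also $|\mathcal I|\le CN$ and $\beta/q\asymp1/N$.

As a form on $H^1\times H^2$, the summand of $\mathbb B$ has rank one and Hilbert–Schmidt norm at most $C|\Delta_i|$. The martingale part of $\mathbb B$ therefore has mean squared norm at most $Ch/N=Ch^2/S$. On $\Omega_0$, its compensator is an average of Riemann sums for $\langle w,(P_h^\vartheta-1)\psi\rangle$. By (A.1), the error on the unit balls is at most

$$
\beta\,\|\{w(P_h^\vartheta-1)\psi\}'\|_{L^1}\le C\beta\sqrt h\le Ch/\sqrt S .
$$

Next, $E[\|Y(\Delta_i)\|_*^2\mid\mathcal F_i]\le C/h$, and $\|\cdot\|_*$ is uniformly equivalent to a Hilbert norm. So the martingale part of $\mathbb Y$ has mean squared norm at most $C/(Nh)=C/S$. By Lemma A.3, its Riemann sum error is at most $C\beta/\epsilon\le C/\sqrt S$. This proves (6.1).

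*Step 3: inversion.* Put $\zeta=\mathcal D(\vartheta)+\mathcal D(\hat\vartheta)+S^{-1/2}$. Then $E[\zeta^2\mathbf 1_{\Omega_0}]\le C/S$, and $\zeta$ absorbs negligible terms. We work on $\Omega_0$.

Since $e$ is supported in $[-1,1]$, its Fourier transform at $\xi$ is bounded by $C(1+|\xi|)\|e\|_{-1}$. Thus $\mathcal J_e:H^1\to L^2$ has norm at most $C\|e\|_*$. Duhamel's formula gives

$$
h^{-1}\|P_h^\vartheta-P_h^{\tilde\vartheta}\|_{(R_1)}\le\zeta+h^{-1}\|P_h^{\tilde\vartheta}-P_h^{\hat\vartheta}\|_{(R_1)}\le\zeta+C\|e\|_* .
$$

By Lemma A.2(i),

$$
\mathfrak n\le C\log(1/h)\,(\zeta+\|e\|_*). \tag{6.2}
$$

On the other hand, $\|\int\chi_1(\Gamma_\vartheta-\Gamma_{\hat\vartheta})\|_*\le\zeta$. By (4.2),

$$
\Gamma_\vartheta(x)-\Gamma_{\hat\vartheta}(x)=(\Gamma_\vartheta-\Gamma_{\tilde\vartheta})(x)+A_x^{\tilde\vartheta,\hat\vartheta}e .
$$

Apply Lemma A.2(ii) to the first term and Lemma A.3 to the second, and add the error $e-\Pi e$. This yields

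$$
\|e\|_*\le C\big(\zeta+M^{-r-1/2}+h\epsilon^{-2}\mathfrak n+\sqrt{\epsilon M}\,\|e\|_*\big). \tag{6.3}
$$

Both $h\epsilon^{-2}\log(1/h)$ and $\epsilon M$ tend to zero. Also $M^{-r-1/2}\le CS^{-1/2}$ for either choice of $M$. Hence (6.2) and (6.3) give

$$
\|e\|_*\le C\zeta,\qquad \|e\|_0\le C\sqrt M\,\zeta,\qquad \mathfrak n\le C\log(1/h)\,\zeta. \tag{6.4}
$$

Thus $E[\|e\|_0^2\mathbf 1_{\Omega_0}]\le CM/S$. Since $\|e\|_0\le C$ always, Step 1 finishes the proof. ∎

### 6.2. The proof of Theorem 3.2

Now $M^{-r}=o(S^{-1/2})$, and $M^3/S\to0$ because $r\ge2$. The symbols $O_P,o_P$ are uniform and refer to the event $\{\mathcal O_R\ge S\}$. On that event, outside a set of negligible probability, (6.4) holds and no term of $f^*$ is set to zero. Write $E_j=E[\,\cdot\mid\mathcal F_{i_j}]$.

*Step 1: the bias of $f^*$ is $o_P(S^{-1/2})$.* At $x=x_{i_j}$, the summand of $f^*$ equals

$$
B_x\{Y(\Delta_{i_j})-\Gamma_\vartheta(x)\}+F(x)+B_xA_x^{\tilde\vartheta,\hat\vartheta}e,\qquad F(x)=B_x(\Gamma_\vartheta-\Gamma_{\tilde\vartheta})(x).
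$$

Consider the last term. On $L^\infty$ we have $\|\mathcal J_e\|\le2\|e\|_{L^1}$, and $\|P^{\tilde\vartheta}_u-P_u^{\hat\vartheta}\|\le2h\|e\|_{L^1}$ for $u\le h$. By (4.1), replacing $\tilde\vartheta$ by $\hat\vartheta$ costs at most $Ch\sqrt M\|e\|_0^2$ in $L^2$. Therefore, uniformly in $x$,

$$
\|B_xA_x^{\tilde\vartheta,\hat\vartheta}e-\Pi e\|_0\le C\big(h\sqrt M\|e\|_0^2+\|e-\Pi e\|_0\big)=o_P(S^{-1/2}).
$$

The function $F$ is $\mathcal F_{\sigma_{2N_0}}$-measurable, and $\|F(x)\|_0\le C$ by Lemma A.3. We control it after averaging in $x$, which is the purpose of the delay. By (A.1),

$$
|P^\vartheta_\tau\psi(x)|\le C\|P^\vartheta_\tau\psi\|_1\le C\tau^{-1}\|\psi\|_{-1}.
$$

So $P^\vartheta_\tau(x,\cdot)$ has a density of $H^1$ norm at most $C/\tau$. For $|x|\le R$, it can be cut off smoothly to $[-R_0,R_0]$ at negligible cost. The operators $B_x$ satisfy the hypothesis of Lemma A.2(ii), by Lemma A.3. Up to a negligible term, and uniformly in $j$, that lemma gives

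$$
\|E[F(x_{i_j})\mid\mathcal F_{\sigma_j}]\|_0\le C\tau^{-1}h\epsilon^{-2}\mathfrak n\le Ch^{1/2-\rho}\log(1/h)\,\zeta=o_P(S^{-1/2}).
$$

Since $\sigma_{j+k}\ge i_j$, the centered variables form $k$ martingale difference sequences, one for each residue of $j$ modulo $k$. Their average has root mean square at most $C\sqrt{k/N'}\le C\sqrt{\tau/S}=o(S^{-1/2})$.

The centered first terms have an average of norm $O_P(\sqrt{M/S})$. Together with (6.4) and the properties of $\Pi$, this gives

$$
\|f^*-f\|_0=O_P(\sqrt{M/S}),\qquad \|f^*-f\|_\infty+\|\hat f-f\|_\infty=O_P(M/\sqrt S). \tag{6.5}
$$

On $D$ we have $|2\sqrt{u_+}-2\sqrt f-(u-f)/\sqrt f|\le C|u-f|^2$ for all real $u$. By (6.5), this remainder at $u=f^*$, multiplied by $\sqrt{S'}$, has norm $O_P(M^{3/2}/\sqrt S)$. Hence, in $L^2(D)$,

$$
2\sqrt{S'f_+^*}=2\sqrt{S'f}+\sum_j\xi_j+o_P(1),\qquad \xi_j=(U_j-E_jU_j)/\sqrt f . \tag{6.6}
$$

*Step 2: the covariance.* We have $\|U_j\|_0\le C\sqrt{M/S}$, and $U_j\ne0$ has conditional probability at most $Ch$. Therefore

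$$
\sum_jE_j\big(\|U_j\|_0^l+\|\xi_j\|_0^l\big)\le CS(M/S)^{l/2},\qquad l=2,3,4. \tag{6.7}
$$

Let $\Sigma=\sum_jE_j[\xi_j\otimes\xi_j]$. We claim that $\Sigma\le(1+o(1))I$, with a deterministic $o(1)$.

Let $Q_u$ be the semigroup without jumps, $Q_u^*$ its Lebesgue adjoint, and $\lambda=\int f$. Decompose at the last jump. The part of $P_h^\vartheta(x,\cdot)$ with at least one jump has density

$$
\int_0^h\exp(-\lambda u)\int P^\vartheta_{h-u}(x,dx')\,Q_u^*[f(\cdot-x')](y)\,du\le h\{f(y-x)+Ch^{1/4}\}.
$$

The inequality uses the Lipschitz continuity of $f$ and the bound $\|Q_u^*w-w\|_\infty\le Cu^{1/4}\|w\|_1$. The latter follows from (A.1) and $\|v\|_\infty^2\le\|v\|_0\|v\|_1$.

Let $\phi$ be a unit vector of $L^2(D)$, and extend $\phi/\sqrt f$ by zero. Since $\|B_x-I\|\to0$,

$$
N'E_j\langle\xi_j,\phi\rangle^2\le\|\sqrt f\,\Pi(\phi/\sqrt f)\|_0^2+o(1).
$$

The commutator of $\Pi$ with multiplication by $\sqrt f$ has norm $O(M^{-1/2})$, by the kernel bounds and the $1/2$-Hölder continuity of $\sqrt f$. The right side is thus at most $1+o(1)$, which proves the claim.

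Next we show that

$$
\|\hat\Sigma-\Sigma\|_{HS}=o_P(1). \tag{6.8}
$$

The difference has three sources.

- The centering contributes at most $C\sum_j\|E_jU_j\|_0^2\le Ch$, because $\|\Gamma_\vartheta\|_0\le C$.
- Replacing conditional second moments by their realized values contributes $O_P(M/\sqrt S)$, by (6.7) with $l=4$.
- Replacing $f$ by $\hat f\vee\kappa$ contributes $O_P(\sqrt M\|\hat f-f\|_\infty)=o_P(1)$, because $\|\Sigma\|_{HS}^2\le2\operatorname{tr}\Sigma\le CM$.

*Step 3: Gaussian approximation.* Consider two Gaussian laws with covariances between $\eta I$ and $2I$. By Pinsker's inequality, their total variation distance is at most $C$ times the distance of their means plus the Hilbert–Schmidt distance of their covariances. Condition on the path and use (6.6) and (6.8). The law of (4.3) is then within $P(\mathcal O_R<S)+o(1)$ of the law of

$$
2\sqrt{S'f}+\sum_j\xi_j+\mathcal N(0,(1+2\eta)I-\Sigma).
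$$

We finish with Lindeberg's method for martingales; compare Bolthausen (1982). For a measurable $H$ with values in $[0,1]$, put $\bar H(y,\Lambda)=EH(y+\mathcal N(0,\Lambda))$. If $\Lambda\ge\eta I$, the Cameron–Martin formula bounds its third derivative in a direction $\xi$ by $C\|\xi\|_0^3$.

Let $\Sigma_j$ be the partial sum of $\Sigma$ up to $j$, which is $\mathcal F_{i_j}$-measurable, and put

$$
H_j=\bar H\Big(\sum_{j'\le j}\xi_{j'},\ (1+2\eta)I-\Sigma_j\Big).
$$

Replace $\xi_j$ in $H_j$ by a conditionally Gaussian vector with the same covariance. The conditional mean of the result is exactly $H_{j-1}$. The third absolute moment of this vector is at most $CE_j\|\xi_j\|_0^3$. Taylor's formula therefore gives $|E_jH_j-H_{j-1}|\le CE_j\|\xi_j\|_0^3$. By (6.7), these errors sum to $O(M^{3/2}/\sqrt S)=o(1)$.

Thus (4.3), divided by $\sqrt{S'}$, is within $P(\mathcal O_R<S)+o(1)$ of $\mathcal W_{S'/(1+2\eta)}(f)$. For small $h$ we have $S'/(1+2\eta)\ge(1-6\eta)S$. Apply Lemma 3.1, thin the resulting Poisson process, and rename $6\eta$ as $\eta$. ∎

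### 6.3. The proof of Corollary 3.1

Increase $\nu$ if necessary so that $\nu>3/2$. Subsample at the step $h\lceil T^{-1/\nu}/h\rceil\asymp T^{-1/\nu}$. Every $S\asymp T$ then satisfies (3.1), with a slightly larger admissible $\nu$. For large $n$, Markov's inequality gives

$$
P_\vartheta\big(\mathcal O_R<(1-\eta)T\big)\le2\eta^{-1}\sup_tP_\vartheta(|X_t|>R). \tag{6.9}
$$

For (ii), apply Theorem 3.2 with $S=(1-\eta)T$. The upper limit of the best achievable error is at most the supremum over $\Theta_0$ of the right side of (6.9). Let $R\to\infty$ and rename $\eta$.

For (i), use the estimator of Theorem 3.1 with $S=T/2$ and the smallest integer $\hat R\ge1$ such that $\mathcal O_{\hat R}\ge T/2$. By (6.9), $\hat R$ is uniformly tight. Markov's inequality and a union bound over finitely many values of $R$ prove the claim. ∎

### 6.4. The proof of Theorem 3.3

Let $f_1,f_2$ be admissible densities with $f_1-f_2=\Phi'$, where $\Phi$ is supported in $D$. We first show that the Kullback–Leibler divergence between the two discrete records satisfies

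$$
\mathrm{KL}\le CT\|\Phi'\|_\infty\big(h^{-1/2}\|\Phi\|_{L^1}+h\|\Phi'\|_{L^1}\big). \tag{6.10}
$$

Both densities have the same mass $\lambda\asymp1$. By the chain rule it suffices to consider one transition. We may reveal its jump times, whose law is the same under both densities. A transition without jumps contributes nothing. Transitions with two or more jumps contribute at most $Ch^2\|\Phi'\|_\infty\|\Phi'\|_{L^1}$, as is seen by revealing the sizes too.

Suppose there is one jump, made from position $x'$ with time $u$ remaining, and reveal $x'$. The endpoint has law $\mu_i=\lambda^{-1}\int f_i(z)Q_u(x'+z,\cdot)\,dz$, where $Q$ is now the untruncated diffusion semigroup. Under A 2, for bounded $\psi$ and $u\le1$, the function $Q_u\psi$ is Lipschitz with constant $Cu^{-1/2}\|\psi\|_\infty$; see Peszat and Zabczyk (1995). Integration by parts gives $\|\mu_1-\mu_2\|_{TV}\le Cu^{-1/2}\|\Phi\|_{L^1}$. Moreover $|\mu_1-\mu_2|\le\kappa^{-1}\|\Phi'\|_\infty\,\mu_2$. Hence

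$$
\chi^2(\mu_1,\mu_2)\le Cu^{-1/2}\|\Phi'\|_\infty\|\Phi\|_{L^1}.
$$

Integrating over $u\in(0,h)$ and multiplying by $n=T/h$ proves (6.10).

(i) Fix $A_1>0$ and put $\delta=A_1T^{-1/(2r+1)}$. Fix a nonzero smooth $\Phi_0$ supported in $(0,1)$. Add to $f_0$ the bumps $\pm c_0\delta^r\Phi_0'((z-z_j)/\delta)$, placed on $\asymp1/\delta$ disjoint subintervals of $D$. For small $c_0$, independent of $A_1$, all these densities are admissible. By (6.10), changing one sign gives

$$
\mathrm{KL}\le CA_1^{2r+1}(\delta/\sqrt h+h)\to0 .
$$

By Assouad's lemma, under uniform random signs any rule gets an expected fraction $1/2-o(1)$ of the signs wrong. It therefore gets at least a quarter wrong with probability at least $1/3-o(1)$. Apply this to the sign vector whose density is nearest to $\hat f$. On that event $\|\hat f-f\|_0\ge c\delta^r$, with $c$ independent of $A_1$. Now take $A_1$ large.

(ii) Fix a small $\alpha>0$ and a nonzero smooth $\chi$ supported in $D$. Put

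$$
\delta=\alpha\sqrt h,\qquad v=c_0\alpha^r,\qquad \Phi(z)=vT^{-1/2}\delta\,\chi(z)\sin(z/\delta).
$$

Then $\|\Phi'\|_{C^r}\le Cc_0(Th^r)^{-1/2}$, so $f_0$ and $f_0+\Phi'$ are admissible for small $c_0$. By (6.10) and Pinsker's inequality, the discrete records are at total variation distance at most $Cv\sqrt{\alpha+h}$.

Under $\mathcal P_{cT}$, sum $\Phi'$ over the observed points. This statistic is asymptotically normal, with variance of order $v^2$, and its two means differ by an amount of order $v^2$. The two Poisson laws are thus eventually at distance at least $c'v$, with $c'$ independent of $\alpha$. Markov kernels do not increase total variation. The lower limit in (ii) is therefore at least $v(c'-C\sqrt\alpha)/2$, which is positive for small $\alpha$. ∎

## Appendix A

All coefficients here are truncated as in Section 4.1, and $h$ is small. Write

$$
L=\tfrac12b^2\partial^2+a\partial=m^{-1}\partial(\gamma\,\partial),\qquad \gamma(x)=\exp\int_0^x\frac{2a}{b^2},\quad m=\frac{2\gamma}{b^2},\quad s(x)=\int_0^x\frac1\gamma .
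$$

Thus $m$ is the speed density and $s$ is the scale function. The functions $m,\gamma$ are bounded above and below, and $m,\gamma,\gamma'$ are Lipschitz. The operator $L$ is self-adjoint and nonpositive on $L^2(m)$, and $\|(1-L)^{j/2}u\|_0\asymp\|u\|_j$ for $j=-1,0,1,2,3$. The Lebesgue adjoint of $Q_t=\exp(tL)$ is $Q_t^*=mQ_tm^{-1}$. For $t\le1$ and indices in this range, the spectral theorem gives

$$
\|Q_tu\|_{j'}\le Ct^{(j-j')/2}\|u\|_j\quad(j\le j'),\qquad \|(Q_t-1)u\|_j\le C\sqrt t\,\|u\|_{j+1}. \tag{A.1}
$$

Since $\mathcal J_f$ is bounded on every $H^j$, Duhamel's formula and the semigroup property give (A.1) for $P_t^\vartheta$ too. Since $r\ge2$, the operator $J_f$ maps $H^j$ boundedly into $H^{j+2}$.

Let $\omega$ be an even Schwartz function, and let $E,E'$ be sets at distance at least one. For every $p$,

$$
\|\mathbf 1_E\,\omega(\sqrt{-tL})\,\mathbf 1_{E'}\|_{L^2\to L^2}=O(h^p),\qquad t\le h. \tag{A.2}
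$$

Indeed, Fourier inversion writes $\omega(\sqrt{-tL})$ as an integral of the operators $\cos(u\sqrt{-tL})$ against a Schwartz function of $u$. Each of them propagates at most a distance $C|u|\sqrt t$. This is the argument of Cheeger, Gromov and Taylor (1982). It applies in particular to $Q_t$.

Hats now refer to an arbitrary second pair of coefficients, and $\delta Q_t=Q_t-\hat Q_t$.

**LEMMA A.1.** *For every $R'\ge1$ and $p\ge2$,*

$$
\sup_{t\le h}\|\delta Q_t\|_{(R')}\le C\log(1/h)\,\big(\|\delta Q_h\|_{(R'+6)}+h^p\big).
$$

PROOF. Put

$$
d=h^{-1}(\|\delta Q_h\|_{(R'+6)}+h^p),\qquad I_0=[-R'-2,R'+2],\qquad |\phi|_h=\|\phi\|_0+h\|\phi\|_2 .
$$

Let $\chi$ be smooth, equal to one on $[-R'-5,R'+5]$, and supported in $[-R'-6,R'+6]$. Define

$$
G=-hL+\omega(\sqrt{-hL}),\qquad \omega(u)=u^2/(\exp(u^2)-1).
$$

Then $(Q_h-1)G=hL$. Define $\hat G$ in the same way. Throughout the proof, $\phi\in H^2$ is supported in $I_0$.

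*Step 1: the speed density.* Suppose that $\int\phi\hat m=\int\phi\hat m\hat s=0$. Integrating twice gives $\phi=\hat LU$, with $U$ supported in $I_0$ and $\|U\|_2\le C\|\phi\|_0$. Put $\psi=\hat GU$, so that $\|\psi\|_2\le C|\phi|_h$. Then

$$
h\int m\phi=\langle m\chi,(\hat Q_h-1)\psi\rangle=-\langle m\chi,\delta Q_h\psi\rangle+\int_0^h\langle mQ_tL\chi,\psi\rangle\,dt .
$$

The support of $L\chi$ is at distance at least three from $I_0$. By (A.2), the last term is $O(h^p|\phi|_h)$. Hence $|\int m\phi|\le Cd|\phi|_h$.

*Step 2: the scale function.* Suppose instead that $\int\phi/\gamma=0$. Then $v(x)=\int_{-\infty}^x\phi/\gamma$ is supported in $I_0$. Also $Lv=\phi'/m$, so $\|Gv\|_1\le C|\phi|_h$. With $\psi=\chi\hat s$,

$$
-h\int\phi/\hat\gamma=\langle mhLv,\psi\rangle=\langle mGv,\delta Q_h\psi\rangle+\int_0^h\langle mGv,\hat Q_t\hat L\psi\rangle\,dt .
$$

Since $\hat L\hat s=0$, the support of $\hat L\psi$ is at distance at least three from $I_0$. By (A.2), we may drop the last term and replace $Gv$ by $\chi Gv$ in the other, at a cost $O(h^p|\phi|_h)$. Hence $|\int\phi/\hat\gamma|\le Cd|\phi|_h$.

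*Step 3: the generators.* An arbitrary $\phi$ can be made to satisfy the constraints of either step by subtracting a combination of fixed smooth bumps. The coefficients are linear in the constrained integrals and are $O(\|\phi\|_0)$, because $\hat m,\hat s',\gamma$ are bounded above and below. Consequently there are bounded constants $c_0,c_1,c_2$ such that

$$
\mu_1=m-(c_0+c_1\hat s)\hat m,\qquad \mu_2=1/\hat\gamma-c_2/\gamma
$$

satisfy, without constraints on $\phi$,

$$
\Big|\int\mu_i\phi\Big|\le Cd|\phi|_h,\qquad i=1,2. \tag{A.3}
$$

Put $\theta=(c_2-c_0-c_1\hat s)\hat m$. For $U\in H^2$ and $v\in H^1$ supported in $I_0$, integration by parts gives

$$
\langle mv,(L-\hat L)U\rangle=\int\theta\,v\hat LU-\int\mu_1\,v\hat LU-\int\mu_2\,\gamma\hat\gamma\,v'U'. \tag{A.4}
$$

*Step 4: intermediate times.* Let $w,\psi$ be as in the definition of $\|\cdot\|_{(R')}$, and write $u'=t-u$. Duhamel's formula reads

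$$
\langle w,\delta Q_t\psi\rangle=\int_0^t\big\langle mQ_u(w/m),(L-\hat L)\hat Q_{u'}\psi\big\rangle\,du .
$$

Let $v_u$ be $Q_u(w/m)$ times a fixed smooth cutoff that equals one on $[-R'-1,R'+1]$ and is supported in $I_0$. By (A.2), this substitution costs $O(h^p)$. Apply (A.4) with $v=v_u$ and $U=\hat Q_{u'}\psi$.

The two test functions are $\phi_1=v\,\hat Q_{u'}\hat L\psi$ and $\phi_2=\gamma\hat\gamma v'U'$. Both are bounded in $L^2$. Use (A.1) and the product inequality $\|g_1g_2\|_2\le C(\|g_1\|_1\|g_2\|_2+\|g_1\|_2\|g_2\|_1)$ to get

$$
\|\phi_1\|_2\le C\Big(\frac1{u'}+\frac1{\sqrt{uu'}}\Big),\qquad \|\phi_2\|_2\le C\Big(\frac1u+\frac1{\sqrt{uu'}}\Big).
$$

Thus $|\phi_i|_h\le Ch(1/u+1/u')$. Use (A.3) where $u\wedge u'\ge h^p$, and the trivial bound $|\int\mu_i\phi_i|\le C$ elsewhere. This gives

$$
\langle w,\delta Q_t\psi\rangle=\int_0^t\langle\theta v_u,\hat Q_{t-u}\hat L\psi\rangle\,du+O(hd\log(1/h)). \tag{A.5}
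$$

*Step 5: the remaining constants.* Let $\theta_*=\sup_{I_0}|\theta|$. By (A.5), it suffices to prove $\theta_*\le Cd\log(1/h)$. Suppose $\theta_*>0$.

Choose $\psi$ with $\hat L\psi=1$ on $[-1,1]$ and $\|\psi\|_3\le C$, by solving the differential equation and cutting off. Choose $w=m\chi_1\theta/\theta_*$. Since $\theta/\hat m$ is an affine function of $\hat s$, we have $\|w\|_1\le C$ and $\int\chi_1\theta^2\ge c\theta_*^2$.

At $t=h$, the left side of (A.5) is $O(hd)$. By (A.1), the integral on the right equals

$$
h\int\chi_1\theta^2/\theta_*+O(h^{3/2}\theta_*),
$$

which is at least $ch\theta_*/2$ for small $h$. This proves the required bound. ∎

Now let $\vartheta=(a,b,f)$ and $\tilde\vartheta=(\hat a,\hat b,f)$. Put $\delta P_t=P_t^\vartheta-P_t^{\tilde\vartheta}$ and

$$
\mathfrak n(R')=h^{-1}\sup_{t\le h}\big(\|\delta Q_t\|_{(R')}+\|\delta P_t\|_{(R')}\big). \tag{A.6}
$$

**LEMMA A.2.** *Let $R'\ge1$ and $p\ge2$.*

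*(i) For some $K$ depending only on $p$,*

$$
\mathfrak n(R')\le C\log(1/h)\,\big(h^{-1}\|\delta P_h\|_{(R'+K)}+h^p\big).
$$

*(ii) Let $B_x$ be operators on $V$ with $\|B_x\|\le C$ and $\|B_x-B_y\|\le C\epsilon^{-1}|x-y|$. If $w$ is supported in $[-R',R']$, then*

$$
\Big\|\int w(x)B_x(\Gamma_\vartheta-\Gamma_{\tilde\vartheta})(x)\,dx\Big\|_0\le C\|w\|_1\big(h\epsilon^{-2}\,\mathfrak n(R'+2)+h^p\big).
$$

PROOF. Put $\lambda=\int f$. Decomposing at the first jump gives

$$
\delta P_t=\exp(-\lambda t)\,\delta Q_t+\int_0^t\exp(-\lambda u)\big(\delta Q_u\,J_fP_{t-u}^{\tilde\vartheta}+Q_uJ_f\,\delta P_{t-u}\big)\,du. \tag{A.7}
$$

(i) Let $w$ be supported in $[-R',R']$, with $\|w\|_1\le1$. By (A.1) and (A.2), $J_f^*Q_u^*w$ is bounded in $H^1$ and supported in $[-R'-3,R'+3]$, up to a negligible error in $L^2$. So the integral in (A.7) has $\|\cdot\|_{(R')}$-norm at most $C(h^2\mathfrak n(R'+3)+h^{p+1})$.

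Use (A.7) at $t=h$ to bound $\|\delta Q_h\|_{(R'+6)}$. Then use Lemma A.1, and then (A.7) for $t\le h$. The result is

$$
\mathfrak n(R')\le C\log(1/h)\big(h^{-1}\|\delta P_h\|_{(R'+6)}+h\,\mathfrak n(R'+9)+h^p\big).
$$

Since $\mathfrak n\le C/h$ at every radius, $\lceil p\rceil+2$ iterations prove (i).

(ii) For a unit vector $\phi\in V$, put $\Psi_x=(\varpi B_x^*\phi)(\cdot-x)$. Since $M\le1/\epsilon$,

$$
\|\Psi_x\|_2\le C\epsilon^{-2},\qquad \|\Psi_x-\Psi_y\|_1\le C\epsilon^{-2}|x-y| .
$$

We must bound $h^{-1}\int w(x)(\delta P_h\Psi_x)(x)\,dx$. Insert (A.7). The term without jumps is negligible, since $\Psi_x$ vanishes within distance $\epsilon$ of $x$. It suffices to show that each of the two integrands contributes at most $C\|w\|_1\epsilon^{-2}h\,\mathfrak n(R'+2)$, up to a negligible term.

For the second integrand,

$$
(Q_uJ_f\,\delta P_{h-u}\Psi_x)(x)=\int Q_u(x,dx')\,\langle f(\cdot-x'),\delta P_{h-u}\Psi_x\rangle .
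$$

The part with $|x'-x|>1$ is negligible, and (A.6) bounds the rest.

For the first integrand, put $\Phi_x=J_fP_{h-u}^{\tilde\vartheta}\Psi_x$. The map $x\mapsto\Phi_x\in H^3$ is bounded and Lipschitz, with constants $C\epsilon^{-2}$. At negligible cost, multiply $\Phi_x$ by a fixed smooth cutoff equal to one on $[-R'-1,R'+1]$. Expand the product in a Fourier series on a larger interval, as $\sum_j\alpha_j(x)\psi_j$. Here $\psi_j$ is the $j$th exponential times a second fixed cutoff, so that $\|\psi_j\|_2\le C(1+|j|)^2$. Parseval's identity gives

$$
\sum_j(1+|j|)^6\|\alpha_j\|^2_{H^1(-R',R')}\le C\epsilon^{-4}.
$$

Since $H^1$ is an algebra, the Cauchy–Schwarz inequality yields

$$
\sum_j|\langle w\alpha_j,\delta Q_u\psi_j\rangle|\le h\,\mathfrak n(R')\sum_j\|w\alpha_j\|_1\|\psi_j\|_2\le C\|w\|_1\epsilon^{-2}h\,\mathfrak n(R').\qquad∎
$$

**LEMMA A.3.** *The operators $A_x$ of (4.1) and the functions $\Gamma_\vartheta$ satisfy*

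$$
\|A_xe-\Pi e\|_*\le C\sqrt\epsilon\,\|e\|_0,\qquad \|(A_x-A_y)e\|_0\le C\epsilon^{-1}|x-y|\,\|e\|_0,
$$

$$
\|\Gamma_\vartheta(x)\|_0\le C,\qquad \|\Gamma_\vartheta(x)-\Gamma_\vartheta(y)\|_*\le C\epsilon^{-1}|x-y| .
$$

*In particular, $A_x-\Pi$ has operator norm at most $C\sqrt{\epsilon M}$ for both $\|\cdot\|_0$ and $\|\cdot\|_*$.*

PROOF. Put $[\phi]=\min(\sqrt M\|\phi\|_0,\|\phi\|_1)$, so that $\|u\|_*\le2\sup_{[\phi]\le1}|\langle u,\phi\rangle|$. For $\psi=\varpi\Pi\phi$, the properties of $\Pi$ and the inequality $\epsilon M\le1$ give

$$
\|\psi\|_\infty+\epsilon\|\psi'\|_\infty+\epsilon^{1/2}\|\psi\|_1+\epsilon^{-1/2}\|\psi-\Pi\phi\|_0\le C[\phi]. \tag{A.8}
$$

By (4.1), $A_x^*\phi$ is the average over $u\in[0,h]$ of the functions

$$
z\mapsto\int P_u^{\vartheta'}(x,dx')\,(P_{h-u}^{\vartheta''}\Psi_x)(x'+z)-\mathbf 1_{[-1,1]}(z)\,(P_u^{\vartheta'}P_{h-u}^{\vartheta''}\Psi_x)(x). \tag{A.9}
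$$

Translation by $v$ changes a function $g$ by at most $|v|\|g\|_1$ in $L^2$. With (A.1), this shows that the first term of (A.9) is within $C\sqrt h\|\psi\|_1$ of $\psi$. The second term is $O(h\|\psi\|_\infty)$, because $\psi$ vanishes on $[-\epsilon,\epsilon]$. By (A.8) and $\sqrt h\le\epsilon$, we get $\|A_x^*\phi-\Pi\phi\|_0\le C\sqrt\epsilon\,[\phi]$. This is the first inequality.

Next, drive the processes started at $x$ and $y$ by the same noise. Up to time $h$, their increments differ by at most $C\sqrt h|x-y|$ in root mean square. So (A.9) changes in $L^2$ by at most

$$
C|x-y|\big(\|\psi\|_1+\sqrt h\|\psi'\|_\infty\big)\le C\epsilon^{-1}|x-y|\,\|\phi\|_0 .
$$

This is the second inequality. The third follows from the first and (4.2) with $f''=0$, since $\Gamma_{(a,b,0)}$ is negligible.

For the fourth, use the same coupling. The two values of $\psi$ can differ only when one of the increments exceeds $\epsilon$, which has probability $O(h)$. The Cauchy–Schwarz inequality gives

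$$
|\langle\Gamma_\vartheta(x)-\Gamma_\vartheta(y),\phi\rangle|\le C\|\psi'\|_\infty|x-y|,
$$

and (A.8) finishes the proof. ∎
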